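\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}

\title{Optimal Dynamic Regret from Gradient Descent Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lu and Zhou (2018) proved that an online learner can guarantee
$O(\sqrt{T(1+P_T)})$ dynamic regret against all comparator sequences at once,
where $T$ is the horizon and $P_T$ is the distance traveled by the comparators.
The standard proof joins two analyses: one for gradient descent, run with several
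step sizes, and one for the exponential weights that combine these runs. We show
that the second analysis can be dropped. We combine the runs along a chain, and
learn each mixing weight by gradient descent at a rate proportional to the step
size of its own run. The proof then consists of the textbook inequality for
gradient descent, one identity, and a geometric sum. It gives exactly the first
term of the original bound, and the second term disappears. The method is
deterministic, needs no additional assumption, and queries one gradient per round.
\end{abstract}

\section{Introduction}
Online convex optimization is a game of $T$ rounds on a convex set $\X$. In round
$t$ the learner picks $\x_t\in\X$, and then sees a convex function $f_t$ and pays
$f_t(\x_t)$. In a changing environment, it is natural to compare these payments
with those of a moving point. The \emph{dynamic regret} against
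$\uu_1,\ldots,\uu_T\in\X$ and the \emph{path-length} of that sequence
\citep{Zin03} are
\[
R_T=\sum_{t=1}^T\big(f_t(\x_t)-f_t(\uu_t)\big),\qquad
P_T=\sum_{t=2}^T\|\uu_t-\uu_{t-1}\|.
\]

The main theorem of \citet[Theorem 3]{ZLZ18} says that the optimal dependence on
$P_T$ can be attained without knowing $P_T$. If gradients have norm at most $G$,
the domain has diameter at most $D$, and losses lie in an interval of length $c$,
their algorithm Ader guarantees, for \emph{every} comparator sequence,
\begin{equation}\label{eq:ader}
R_T\le\frac{3G}{4}\sqrt{2T(7D^2+4DP_T)}+\frac{c\sqrt{2T}}{4}\big[1+2\ln(k+1)\big],
\end{equation}
where $k=\lfloor\frac12\log_2(1+\frac{4P_T}{7D})\rfloor+1$.

Ader runs several copies of online gradient descent (OGD), called experts, and
averages them with exponential weights. The first term of \eqref{eq:ader} comes
from the inequality for OGD. The second comes from an unrelated argument that uses
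an exponential potential, Hoeffding's lemma, Jensen's inequality and a separately
tuned learning rate. It also needs a nonuniform prior, since a uniform one leaves
a term of order $\sqrt{T\log\log T}$.

We keep the step sizes of Ader and change the averaging rule, so that the
inequality for OGD controls the averaging as well. Our contributions are the
following.
\begin{itemize}
\item We prove that \eqref{eq:ader} is attainable, even with its second term
deleted, using no regret inequality other than that of OGD. The complete proof
is Sections~\ref{sec:p1} and~\ref{sec:p3}.
\item The proof shows that a single learner can satisfy the OGD inequality, up to
absolute constants, for all step sizes of a doubling grid simultaneously. The size
of the grid does not enter the bound.
\item The same argument gives the other two upper bounds of
\citet[Theorems 4 and 5]{ZLZ18}, for one gradient query per round and for
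dynamical models, again without their second terms.
\end{itemize}
The simplification comes from the new averaging rule, and we do not claim a new
analysis of exponential weights. For comparison, Section~\ref{sec:old} gives the
additional argument needed to obtain \eqref{eq:ader} for the original rule.

\section{Related Work}
We review the existing proofs and the sources of the ideas that we use.

\subsection{Static Regret}
Running a geometric grid of learning rates in parallel is the strategy of MetaGrad
\citep{EK16}. It is also well known that a learner can be made to have very small
regret to one designated expert, at the price of larger regret to the others
\citep{EKMW08,SNL14}. We use this asymmetry in its most elementary form: OGD has
small regret to its own starting point. Subgradient steps were used to combine two
learners by \citet{AL19}. Splitting the regret of nested convex combinations into
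local regrets is a standard device in game solving \citep{FKS19}.

\subsection{Dynamic Regret}
The path-length inequality for OGD is due to \citet{Zin03}, with a precursor in
\citet{HW01}, and \citet{HW13} extended it to dynamical models. The shortest proof
of the optimal rate that we know of is the two-part argument of \citet{ZLZ18},
which is also the template for later refinements \citep{ZZZZ24}. We take from
\citet{ZLZ18} the grid, the choice of a grid point in the analysis, and the sharing
of one gradient among the experts. \citet{JC22} avoid a meta-algorithm by adding
the iterates of learners that each have small regret to the origin. Their result
covers unbounded domains, but it needs a parameter-free mirror descent analysis
and has extra logarithmic factors.

\subsection{Adaptive and Switching Regret}
Chains of two-way combinations have been used to obtain guarantees on intervals
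\citep{KP11,DM19,ZJYY22}. The work closest to ours is RESET \citep{PHMH24}. It
forms its prediction by the same recursion as our Algorithm~\ref{alg}, and its
analysis also sums a geometric series over levels. RESET restarts its learners
along a segment tree and learns each mixing weight by exponential weighting. Its
guarantee, which holds for all segmentations of time, is stronger in order than
\eqref{eq:ader}. Its proof uses the bounds for both OGD and exponential weights,
followed by an induction over the tree. \citet{WYY26} derive the optimal dynamic
regret by reducing it to switching regret and invoking RESET. A recursive
exponential mixture with level-dependent rates appears in \citet{Sak26}.

Thus the chain itself is not new. What we add is a rule for its weights, namely
OGD started at zero with a step size tied to that of the expert, under which
restarts and the second regret inequality are both unnecessary.

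\section{Our Methods}
We list the assumptions, explain the idea, and then state the algorithm and its
guarantees. All proofs are in Section~\ref{sec:analysis}.

\subsection{Assumptions}
Norms are Euclidean, and $\Pi_\K$ is the projection onto a closed convex set $\K$.
Gradients may be replaced by subgradients throughout. As in \citet{ZLZ18}, the
constants $G,D>0$ below are known.
\begin{ass}\label{ass:G}
Each $f_t$ is convex, and $\|\nabla f_t(\x)\|\le G$ for all $\x\in\X$.
\end{ass}
\begin{ass}\label{ass:D}
The set $\X$ is closed and convex, $\mathbf{0}\in\X$, and $\|\x-\x'\|\le D$ for
all $\x,\x'\in\X$.
\end{ass}

\subsection{Motivations}
Our only tool is the following form of the inequality of \citet{Zin03}.
\begin{thm}\label{thm:ogd}
Let $\K$ be a closed convex set of diameter at most $B$. Let $\eta>0$,
$\z_1\in\K$ and $\z_{t+1}=\Pi_\K[\z_t-\eta\g_t]$, where $\g_1,\ldots,\g_T$ are
arbitrary vectors. For all $\vv_1,\ldots,\vv_T\in\K$,
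\[
\sum_{t=1}^T\ip{\g_t}{\z_t-\vv_t}\le
\frac{\|\z_1-\vv_1\|^2}{2\eta}
+\frac{B}{\eta}\sum_{t=2}^T\|\vv_t-\vv_{t-1}\|
+\frac{\eta}{2}\sum_{t=1}^T\|\g_t\|^2 .
\]
\end{thm}
If $P_T$ were known, tuning $\eta$ would give $R_T\le G\sqrt{T(D^2+2DP_T)}$. This
order cannot be improved \citep[Theorem 2]{ZLZ18}. We include an explicit version
of that fact, although the upper bound does not use it.
\begin{thm}\label{thm:lower}
Let $\X$ be the ball of radius $D/2$ about the origin of $\mathbb{R}^d$, $d\ge2$,
and let $0\le\tau\le TD$. Against any learner there are linear losses satisfying
Assumption~\ref{ass:G} and comparators with $P_T\le\tau$ such that
$R_T\ge\frac{G}{4}\sqrt{T(D^2+D\tau)}$.
\end{thm}

Since $P_T$ is unknown, we must combine experts with step sizes
$\eta_1<\cdots<\eta_N$. Applying Theorem~\ref{thm:ogd} to the simplex of weights
is not good enough. The vector of the experts' losses can have norm of order
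$\sqrt N$, which leads to an overhead of order $\sqrt{NT}$.

Instead we use the following observation. \emph{When the comparator stays at the
starting point, the two terms with $1/\eta$ in Theorem~\ref{thm:ogd} vanish.}
Let each expert correct the combined prediction of the faster experts, through a
weight in $[0,1]$ that starts at $0$ and is learned at a rate proportional to
$\eta_i$. To follow expert $k$, weight $k$ must move to $1$, while the weights
$i<k$ only have to stay where they started. Their costs are therefore proportional
to $\eta_1+\cdots+\eta_{k-1}<\eta_k$, and the bound for expert $k$ already
contains a term of that size. The weights $i>k$ play no role.

\subsection{The Basic Approach}
Algorithm~\ref{alg} stores a point $\x_t^i\in\X$ and a weight $w_t^i\in[0,1]$ for
each step size. The vector $\y_t^i$ is the combined prediction of levels
$i,\ldots,N$. It is a convex combination of points of $\X$, so it lies in $\X$.

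\begin{algorithm}[ht]
\caption{Chained gradient descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Step sizes $\eta_i=2^{i-1}\eta_1>0$, $i=1,\ldots,N$
\STATE For each $i$, take any $\x_1^i\in\X$ and set $w_1^i=0$
\FOR{$t=1,\ldots,T$}
\STATE Set $\y_t^{N+1}=\mathbf{0}$, and
$\y_t^i=\y_t^{i+1}+w_t^i(\x_t^i-\y_t^{i+1})$ for $i=N,\ldots,1$
\STATE Play $\x_t=\y_t^1$ and observe $\g_t=\nabla f_t(\x_t)$
\STATE For each $i$, let $h_t^i=\ip{\g_t}{\x_t^i-\y_t^{i+1}}$ and update
\[
\x_{t+1}^i=\Pi_\X\big[\x_t^i-\eta_i\g_t\big],\qquad
w_{t+1}^i=\Pi_{[0,1]}\Big[w_t^i-\frac{\eta_i}{2D^2}\,h_t^i\Big]
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:G} and~\ref{ass:D}, for every
$\uu_1,\ldots,\uu_T\in\X$ and every $k\in\{1,\ldots,N\}$, Algorithm~\ref{alg}
satisfies
\begin{equation}\label{eq:all}
R_T\le\frac{3D^2+2DP_T}{2\eta_k}+\eta_k\sum_{t=1}^T\|\g_t\|^2 .
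\end{equation}
If $\eta_1\le\frac DG\sqrt{\frac7{2T}}$ and $\eta_N\ge\frac DG$, it follows that
\begin{equation}\label{eq:main}
R_T\le\frac{3G}{4}\sqrt{2T(7D^2+4DP_T)}=O\Big(\sqrt{T(1+P_T)}\Big).
\end{equation}
\end{thm}

The grid of Ader is
\begin{equation}\label{eq:grid}
\eta_1=\frac DG\sqrt{\frac7{2T}},\qquad
N=\Big\lceil\frac12\log_2\Big(1+\frac{4T}7\Big)\Big\rceil+1 .
\end{equation}
It has $\eta_N\ge\sqrt2D/G$, so it meets both conditions. With this grid, a round
takes one gradient query and the same $O(\log T)$ projections onto $\X$ as Ader.
The bound \eqref{eq:main} is the first term in both Theorem 3 and Theorem 4 of
\citet{ZLZ18}, so it improves on both. Moreover, the conditions on the grid remain
true when $T$ is decreased. Hence the same run satisfies \eqref{eq:main} at every
earlier horizon.

\subsection{Extensions}
Suppose that the learner is also given maps $\Phi_t:\X\to\X$ that forecast how the
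comparator moves \citep{HW13}.
\begin{ass}\label{ass:Phi}
$\|\Phi_t(\x)-\Phi_t(\x')\|\le\|\x-\x'\|$ for all $t$ and all $\x,\x'\in\X$.
\end{ass}
The path-length is now replaced by the total error of the forecasts,
$P_T'=\sum_{t=2}^T\|\uu_t-\Phi_{t-1}(\uu_{t-1})\|$.
\begin{thm}\label{thm:ext}
Under Assumptions~\ref{ass:G}--\ref{ass:Phi}, run Algorithm~\ref{alg} with the
expert update $\x_{t+1}^i=\Phi_t(\Pi_\X[\x_t^i-\eta_i\g_t])$.
\begin{itemize}
\item[(a)] Theorem~\ref{thm:main} holds with $P_T'$ in place of $P_T$.
\item[(b)] Let $\eta_1=D/(G\sqrt T)$ and $\eta_N\ge D/G$. If all the weights
instead start at $1/2$ and use the step size $\eta_1/(2D^2)$, then
$R_T\le\frac{3G}2\sqrt{T(D^2+2DP_T')}$ for every comparator sequence.
\end{itemize}
\end{thm}
Part (b) is the bound of \citet[Theorem 5]{ZLZ18} without its second term.

\section{Analysis}\label{sec:analysis}
The main result uses only Sections~\ref{sec:p1} and~\ref{sec:p3}.

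\subsection{Proof of Theorem~\ref{thm:ogd}}\label{sec:p1}
This is the usual argument. Put $a_t=\|\z_t-\vv_t\|$ and
$b_t=\|\z_{t+1}-\vv_t\|$. Projection onto $\K$ does not increase the distance to
$\vv_t$, so $b_t^2\le a_t^2-2\eta\ip{\g_t}{\z_t-\vv_t}+\eta^2\|\g_t\|^2$. Summing
over $t$ and dropping $-b_T^2$ gives
\[
2\eta\sum_{t=1}^T\ip{\g_t}{\z_t-\vv_t}\le
a_1^2+\sum_{t=2}^T(a_t+b_{t-1})(a_t-b_{t-1})+\eta^2\sum_{t=1}^T\|\g_t\|^2 .
\]
The claim follows from $0\le a_t+b_{t-1}\le2B$ and
$a_t-b_{t-1}\le\|\vv_t-\vv_{t-1}\|$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
As in \citet{ZLZ18}, we cut time into blocks. On each block we play the orthogonal
adversary of \citet{ABRT08}. Let $m=\max\{1,\lceil\tau/D\rceil\}\le T$, and take
$m$ consecutive blocks that cover all rounds, each of length at least
$\lfloor T/m\rfloor\ge T/(2m)$.

In round $t$, let $\s$ be the sum of the earlier gradients in the current block.
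Since $d\ge2$, there is a vector $\g_t\perp\x_t$ of norm $G$, and we choose its
sign so that $\ip{\g_t}{\s}\ge0$. Set $f_t=\ip{\g_t}{\cdot}$. The learner pays $0$,
and $\|\s+\g_t\|^2\ge\|\s\|^2+G^2$. Thus the sum of the gradients over a block has
norm at least $G\sqrt{T/(2m)}$.

On each block, let the comparator be the point of norm $D/2$ opposite to that sum.
Then $P_T\le(m-1)D\le\tau$. Since $m\ge(1+\tau/D)/2$,
\[
R_T\ge m\cdot\frac{GD}2\sqrt{\frac T{2m}}\ge\frac G4\sqrt{T(D^2+D\tau)}.
\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p3}
Fix $k$ and write $V=\sum_{t=1}^T\|\g_t\|^2$. Unrolling Step 3 gives
$\x_t=\y_t^{k+1}+\sum_{i\le k}w_t^i(\x_t^i-\y_t^{i+1})$. Together with the
convexity of $f_t$, this yields
\begin{equation}\label{eq:id}
f_t(\x_t)-f_t(\uu_t)\le\ip{\g_t}{\x_t-\uu_t}
=\ip{\g_t}{\x_t^k-\uu_t}+h_t^k\,(w_t^k-1)+\sum_{i<k}h_t^i\,(w_t^i-0).
\end{equation}
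After summing over $t$, every term on the right is a regret of OGD: that of expert
$k$ against $\uu_1,\ldots,\uu_T$, that of weight $k$ against the constant $1$, and
that of each weight $i<k$ against its starting point $0$. We apply
Theorem~\ref{thm:ogd} to each of them. As weight $i$ has step size
$\eta_i/(2D^2)$ and $|h_t^i|\le D\|\g_t\|$, we get
\[
R_T\le\Big(\frac{D^2+2DP_T}{2\eta_k}+\frac{\eta_kV}2\Big)
+\Big(\frac{D^2}{\eta_k}+\frac{\eta_kV}4\Big)
+\sum_{i<k}\frac{\eta_iV}4 .
\]
Since $\sum_{i<k}\eta_i\le\eta_k$, this proves \eqref{eq:all}.

Now let $\eta_*=\sqrt{(7D^2+4DP_T)/(2TG^2)}$. From $0\le P_T\le(T-1)D$ we have
$\eta_1\le\eta_*\le2D/G\le2\eta_N$, so $\eta_k\le\eta_*\le2\eta_k$ for some $k$.
For this $k$, \eqref{eq:all} and $V\le TG^2$ give
\begin{equation}\label{eq:tune}
R_T\le TG^2\Big(\frac{\eta_*^2}{2\eta_k}+\eta_k\Big)\le\frac32\,TG^2\eta_*,
\end{equation}
where the last step is $(\eta_*-\eta_k)(\eta_*-2\eta_k)\le0$. This is
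\eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ext}}
Repeat Section~\ref{sec:p1} for the update
$\z_{t+1}=\Phi_t(\Pi_\X[\z_t-\eta\g_t])$, this time with
$b_t=\|\Pi_\X[\z_t-\eta\g_t]-\vv_t\|$. Only the last estimate changes.
Assumption~\ref{ass:Phi} gives $\|\z_t-\Phi_{t-1}(\vv_{t-1})\|\le b_{t-1}$, and
hence $a_t-b_{t-1}\le\|\vv_t-\Phi_{t-1}(\vv_{t-1})\|$. So the experts satisfy
Theorem~\ref{thm:ogd} with $P_T'$ as the path-length. Since $P_T'\le(T-1)D$,
Section~\ref{sec:p3} applies unchanged and proves (a).

In case (b), Theorem~\ref{thm:ogd} bounds the sum over $t$ of each of the $k$
weight terms in \eqref{eq:id} by $D^2/(4\eta_1)+\eta_1TG^2/4=\eta_1TG^2/2$.
Because $k\eta_1\le\eta_k$, we obtain
\[
R_T\le\frac{D^2+2DP_T'}{2\eta_k}+\eta_kTG^2\qquad\text{for every }k.
\]
The number $\eta_*=\sqrt{(D^2+2DP_T')/(TG^2)}$ lies in $[\eta_1,2\eta_N]$, and
\eqref{eq:tune} with this $\eta_*$ proves (b). \hfill$\square$

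\subsection{Comparison with the Original Averaging Rule}\label{sec:old}
We record the standard argument \citep{CL06,ZLZ18} that Algorithm~\ref{alg} makes
unnecessary. Nothing above depends on it. Ader uses the grid \eqref{eq:grid},
updates expert $i$ with $\nabla f_t(\x_t^i)$, and plays $\x_t=\sum_ip_t^i\x_t^i$.
The probability vectors $p_t$ are defined by
\[
p_t^i\propto p_1^i\,e^{-\alpha\sum_{s<t}f_s(\x_s^i)},\qquad
p_1^i=\frac{1+1/N}{i(i+1)},\qquad \alpha=\sqrt{\frac8{Tc^2}} .
\]
Let $r_t^i=f_t(\x_t)-f_t(\x_t^i)$ and
$W_t=\sum_ip_1^i\exp(\alpha\sum_{s\le t}r_s^i)$, so that $W_0=1$. The lemma of
\citet{Hoe63} states that
$\mathbb{E}e^{\alpha Z}\le e^{\alpha\mathbb{E}Z+\alpha^2c^2/8}$ whenever $Z$ lies
in an interval of length $c$. Jensen's inequality gives $\sum_ip_t^ir_t^i\le0$.
Therefore $W_t/W_{t-1}=\sum_ip_t^ie^{\alpha r_t^i}\le e^{1/T}$, and $W_T\le e$.

The index $k$ in \eqref{eq:ader} satisfies $k\le N$ and
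$\eta_k\le\eta_*\le2\eta_k$, with $\eta_*$ as in Section~\ref{sec:p3}. Keeping the
$k$-th term of $W_T$ and using $p_1^k\ge(k+1)^{-2}$ gives
$\sum_tr_t^k\le[1+2\ln(k+1)]/\alpha$, which is the second term of \eqref{eq:ader}.
By convexity and Theorem~\ref{thm:ogd}, the dynamic regret of expert $k$ is at
most the middle expression of \eqref{eq:tune}, and hence at most the first term of
\eqref{eq:ader}. Adding the two bounds proves \eqref{eq:ader} for Ader.

\section{Conclusion and Future Work}
The optimal $O(\sqrt{T(1+P_T)})$ dynamic regret follows from the inequality for
gradient descent alone. When each mixing weight starts at zero and moves at the
pace of its own expert, not knowing the step size changes only the constants in
that inequality.

The identity in \eqref{eq:id} holds however the experts and weights are updated.
It would be interesting to see whether optimistic updates in both places give an
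equally short proof of the gradient-variation bounds for smooth losses
\citep{ZZZZ24}.

\end{document}
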